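# Learning Dynamic Treatment Regimes at the Cost of Their Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic treatment regime (DTR) with $|\mathcal S|$ state sequences and $|\mathcal X|$ treatment sequences can be learned online with regret $\tilde O(\sqrt{|\mathcal S||\mathcal X|T})$. We ask how much of this cost observational data can remove when nothing is assumed about confounding. Our first algorithm replaces $|\mathcal S|$ by one plus the effective number of state sequences on which the data are actually confounded. It does not know how many there are, where they are, or how strong the confounding is. We then determine, up to logarithmic factors and for all domain sizes, the trade-off between regret under arbitrary confounding and regret when the data happen to be unconfounded. With $K$ binary stages, one learner keeps the guarantee $\tilde O(2^K\sqrt T)$ in the first case and has regret $\mathrm{poly}(K,\log T)\sqrt T$ in the second.

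## 1 Introduction

Chronic illness is managed through a series of decisions, each informed by the patient's response to the earlier ones. A dynamic treatment regime [16] specifies these decisions in advance. Evidence for choosing one comes from experiments, which are reliable but costly, and from medical records, which are plentiful but may be confounded.

Consider a clinic that treats depression in several stages. For most patient profiles, prescriptions depend only on what is written in the chart, and the g-formula [18] recovers the treatment effects. For some profiles, physicians also act on impressions that are never recorded, and the g-formula may be badly wrong. The analyst does not know which profiles these are. Ideally, the cost of a trial would depend on them alone.

Zhang and Bareinboim [21] formulated the online problem. Their algorithm UC-DTR ignores the records and has regret $\tilde O(\sqrt{|\mathcal S||\mathcal X|T})$. To overcome the dimension $|\mathcal S||\mathcal X|$, they combined it with causal bounds computed from the records. The approach extends to other causal diagrams [22]; see [3] for recent work on bounds for DTRs. A causal bound, however, must allow for all the confounding that could be present. The reward interval of [21] has width at least $1/2$ at the least prescribed final treatment. Hence the guarantee of [21, Thm. 7] never falls below $\min\{\sqrt{|\mathcal S||\mathcal X|T},T/2\}$, even for unconfounded records.

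The literature gives reasons to doubt that one can do better. Offline data are known to help when they are unbiased [20] or when their bias has a known bound [6]. Without such a bound, Cheung and Lyu [6] prove that a bandit learner cannot safely improve on UCB. Favouring one arm has a high price [12], as does adapting to causal structure [13] or to the size of a policy class [15].

We show that DTRs allow far more adaptation than these results suggest. Our contributions are the following.

1. We give an algorithm with regret $\tilde O(\sqrt{(1+d_T)|\mathcal X|T})$, where $d_T\le2|\mathcal S|$ measures the confounding actually present and is unknown to the learner (Thm. 1). This rate is optimal for dimensions up to the number of baseline states (Thm. 2).
2. We identify an explicit function $W$ of the domain sizes such that a learner can guarantee regret $B$ under arbitrary confounding and pay only $\tilde O(WT/B)$ when there is none (Thm. 3).
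3. We prove that no learner improves this trade-off beyond logarithmic factors (Thm. 4). Without states, it reduces to Lattimore's rate $|\mathcal X|T/B$ [12].

We borrow inverse-gap weighting and its analysis in rounds [1, 19], hard thresholding and its oracle risk [8], and flattened chi-square tests [2, 7]. We also borrow the use of a cheap test to enlarge a model [10], reward monitoring [11], and the second-moment bound for tree percolation [14]. The lower bound combines random signs [17] with a planted structure, in the spirit of [4]. For learning on trees without offline data, see [9].

### 1.1 Preliminaries

We use the model of [21, Def. 1]. At each stage $k\le K$, a state $S_k\in\mathcal S_k$ is observed and a treatment $X_k\in\mathcal X_k$ is given, where $|\mathcal X_k|\ge2$. An outcome $Y$ follows. All variables may depend on the past and on an unobserved $U$. We take $Y\in\{0,1\}$, since an outcome in $[0,1]$ can be replaced by a coin with that mean.

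Let $S_{i:j}=\prod_{k=i}^j|\mathcal S_k|$ and $A_{i:j}=\prod_{k=i}^j|\mathcal X_k|$, with empty products equal to one. Put $|\mathcal S|=S_{1:K}$, $A=|\mathcal X|=A_{1:K}$ and $N=|\mathcal S||\mathcal X|$.

A *history* is $h=(\bar s_k,\bar x_{k-1})$, a *node* of level $k$ is $v=(\bar s_k,\bar x_k)$, and a *trajectory* is $z=(\bar s_K,\bar x_K,y)$. The root has level zero. A *regime* $\pi$ assigns a treatment to every history. We write $z\in\pi$ if $z$ agrees with $\pi$.

Let $q(z)=P_{\bar x_K}(\bar s_K,y)$ be the interventional law, with marginals $q(v)$. The value of $\pi$ is $V_\pi=\sum_{z\in\pi}q(z)y$. An optimal regime $\pi^*$ has value $V^*$, and $\Delta_\pi=V^*-V_\pi$.

The learner knows $T$ and the observational distribution $P>0$. In episode $t$ it runs a regime $\pi_t$ and sees the trajectory. Its regret is $R(T)=\sum_{t\le T}(V^*-Y^t)$. The *nominal model* is the g-formula
$$q_0(z)=P(y\mid\bar s_K,\bar x_K)\prod_{k=1}^KP(s_k\mid\bar s_{k-1},\bar x_{k-1}).$$
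The DTR is *unconfounded* if $q=q_0$, as happens under the sequential backdoor condition. Our upper bounds use only that $q_0$ is the positive interventional law of some DTR. They therefore also apply when $q_0$ is estimated from a finite sample.

Let $\lambda=\lceil C_0\log(2NT)\rceil$. The absolute constants $C_1,C_2,C_3,C_0$ are chosen sufficiently large, in that order. Then $\lambda$ exceeds $K+1$ and the number of values in every dyadic range below. The notation $\tilde O$ hides a fixed power of $\lambda$.

## 2 Adapting to the Extent of Confounding

**Definition 1 (Confounding dimension).** Let $e(z)=(\sqrt{q(z)}-\sqrt{q_0(z)})^2$ and
$$d_T=\max_\pi\sum_{z\in\pi}\min\{1,Te(z)\}.$$

A trajectory counts at most once, however wrong the records are about it. It counts fractionally if the error is too small to see in $T$ episodes. Always $d_T\le2|\mathcal S|$.

### 2.1 The Audit-and-Repair Algorithm

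The algorithm guesses $d_T$ and repairs the nominal model where experiments contradict it. It then checks whether many small errors remain and add up along one regime. This check costs much less than estimating those errors.

**Probes.** Fix $\varepsilon\in(0,1]$ and an estimate $f\ge0$ of $q$ with $\sum_{z\in\pi}f(z)\le2$ for all $\pi$. Put
$$f(\pi)=\sum_{z\in\pi}f(z)y,\qquad f^*=\max_\pi f(\pi),\qquad \mathrm{gap}(\pi)=f^*-f(\pi).$$
For a history or node $c$, let $F(c)$ be the largest sum of $f(z)y$ over the trajectories of a regime continuing from $c$. Define $w(c)$ in the same way, with $q_0(z)+f(z)$ in place of $f(z)y$. The *greedy* treatment at $h$ maximizes $F(hx)$. For a node $v$ reached through $h_1,x_1,\dots,h_k,x_k$, let
$$G(v)=\sum_{i\le k}\frac{F(h_i)-F(h_ix_i)}{w(h_i)},\qquad \kappa(v)=1+\frac{\min\{G(v),1\}}{\varepsilon}.$$

Independently, let every history propose a uniform treatment, and let every non-root node $v$ toss a coin with success probability $\kappa(\text{parent of }v)/\kappa(v)$. A node is *live* if all treatments leading to it were proposed and all coins up to and including its own succeeded. At level $k$ this has probability $p_v=1/(A_{1:k}\kappa(v))$. A trajectory inherits $G$, $\kappa$, $p$ and liveness from its last node.

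The *probe* is the regime that moves to a live node when one is available and is greedy otherwise. Its *load* is $\Gamma=\sum_{z\text{ live}}q_0(z)\kappa(z)$.

**Tests.** A *batch* of size $n$ has a Poisson$(n)$ number of episodes. If $n>T$, it instead lasts until the horizon and is never completed. Given a count $N_z\sim\mathrm{Poisson}(n_zq(z))$, we *flag* $z$ if $|\sqrt{N_z}-\sqrt{n_zq_0(z)}|>2\sqrt\lambda$.

The *pooled test* on a set $\mathcal Z$ of trajectories of one regime has parameters $n$, $\sigma$ and $(\rho_z)$. It runs $\lambda$ pairs of batches of size $n$ with that regime. For each pair, with counts $N_z,N'_z$, it computes
$$\sum_{z\in\mathcal Z}\frac{(N_z-nq_0(z))(N_z'-nq_0(z))}{nq_0(z)+\rho_z}.\tag{1}$$
It rejects if at least half of these values reach $1000\sigma$.

> **Algorithm 1: Audit and Repair**
>
> For *epochs* $d=1,2,4,\dots$, set $f=q_0$, $\bar V=-\infty$ and $\beta=\sqrt{dAT}$. Run *rounds* $\varepsilon=1,\frac12,\frac14,\dots$ as follows.
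>
> 1. Clear all flags and set $\bar V\leftarrow\max\{\bar V,f^*-2\varepsilon\}$. Let $m=C_1\lambda^2\beta/\varepsilon$, $m'=C_2\lambda^5\beta/\varepsilon$, $\bar d=\varepsilon^2T/A$ and $\theta=\sqrt{d\bar d}$.
> 2. *Repair.* Run a batch of size $m$ with a fresh probe in each episode. Let $N_z$ count the episodes in which $z$ occurred and was live, and put $n_z=mp_z$. Set $f'(z)=N_z/n_z$ if $z$ is flagged, and $f'(z)=q_0(z)$ otherwise.
> 3. *Audit.* For each power of two $n\in[1,m']$, draw $\lceil m'/n\rceil$ probes. With each, run one batch of size $n$ and apply the flagging rule to its trajectories, with $n_z=n$. If $\Gamma\le10\lambda$, apply the pooled test to the live trajectories that this batch did not flag, with $\sigma=24\lambda^2\theta$ and $\rho_z=(\theta+n/\kappa(z))/\bar d$.
> 4. End the epoch if a pooled test rejected, if some regime contains more than $d$ flagged trajectories, or if some regime has $\sum_{z\in\pi}f'(z)>2$. Otherwise set $f\leftarrow f'$.
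>
> *Monitor.* Also end the epoch as soon as the sum of $\bar V-Y^t$ over its episodes exceeds $C_3\lambda^9\beta$.

All maxima over regimes are computed by backward induction, so the running time is polynomial in $N$ and $T$.

### 2.2 Theoretical Analysis

All proofs are in Appendix I.

**Theorem 1.** *For every DTR, Algorithm 1 satisfies*
$$E[R(T)]=O\Big(\lambda^9\sqrt{(1+d_T)\,|\mathcal X|\,T}\Big).$$

Up to logarithmic factors, this is never worse than the guarantee of UC-DTR. The number of states enters only through $d_T$ and $\lambda$. Since $|q-q_0|\le\gamma q_0$ implies $e\le\gamma^2q_0$, the theorem covers strong local confounding and weak global confounding together.

**Corollary 1.** *Suppose $|q(z)-q_0(z)|\le\gamma q_0(z)$ except on $d$ state sequences, where the confounding is arbitrary. Without knowing $\gamma$, $d$ or these sequences, Algorithm 1 has expected regret $\tilde O\big(\sqrt{(1+d)|\mathcal X|T}+\gamma\sqrt{|\mathcal X|}\,T\big)$.*

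**Theorem 2.** *Let $1\le d\le|\mathcal S_1|$ be an integer and $T\ge d|\mathcal X|$. There is a $P>0$ such that every learner, even one that knows $d$, has $E[R(T)]\ge\sqrt{d|\mathcal X|T}/120$ on some DTR that induces $P$ and has $d_T\le2d$.*

## 3 Learning from Observations That May Be Unconfounded

Theorem 1 gives $\tilde O(\sqrt{|\mathcal X|T})$ for an unconfounded DTR. A learner that only has to keep a worst-case guarantee can pay much less.

### 3.1 The Audit Dimension

**Definition 2 (Audit dimension).**
$$W=\min_{1\le j\le K}\ \max_{1\le k\le j}\ \Phi(k,j),\qquad \Phi(k,j)=A_{1:k}\cdot S_{k+1:j}\cdot A_{j+1:K}\sqrt{S_{j+1:K}}.$$

The three factors describe three ways to look for a better regime. The first $k$ stages are searched exhaustively. Up to stage $j$, each state is inspected separately. Beyond stage $j$, evidence is pooled across states.

Taking $j=K$ shows that $|\mathcal S_1|W\le N$. With $s$ states and $a$ treatments at every stage,
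$$W=a\cdot\min\{\max\{a,s\},\,a\sqrt s\}^{K-1}.$$

### 3.2 The Audit Algorithm

Fix $f=q_0$, its greedy regime $\pi_0$, and a level $j$ attaining $W$. For $u\in\mathcal S_1$, let $r(u)=q_0(u)+1/|\mathcal S_1|$.

> **Algorithm 2: Audit with budget $B$**
>
> If $B>T$, play $\pi_0$ throughout. Otherwise let $\varepsilon_*$ be the largest power of $\frac12$ that is at most $B/(8T)$.
>
> 1. Run rounds $\varepsilon=1,\frac12,\dots,\varepsilon_*$, with $\zeta=\varepsilon^2/(23\lambda W)$. For each $i\ge0$ with $t_i=2^i\zeta/2\le2|\mathcal S_1|$, repeat the following $\lambda2^i$ times.
>    - Draw $u$ with probability $r(u)/2$, and draw a probe. Follow the probe if $S_1=u$, and follow $\pi_0$ otherwise.
>    - For each live level-$j$ node below $u$, apply the pooled test to the live trajectories below it. The tests share their batches and use $n=4001/(t_ir(u))$, $\sigma=\sqrt{2S_{j+1:K}}$ and $\rho_z=1/\sigma$.
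> 2. Then play $\pi_0$.
>
> *Monitor.* Switch permanently to UC-DTR as soon as a test rejects or $\sum_t(f^*-Y^t)>B/4$.

**Theorem 3.** *There is an absolute constant $C$ such that, for $B\ge C\lambda^2\sqrt{NT}$, Algorithm 2 has $E[R(T)]\le B$ on every DTR. If $d_T<1$, it also has*
$$E[R(T)]=O\big(\lambda^5WT/B+\sqrt{d_TT}\big).$$

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all domain sizes and all $\sqrt{WT}\le B\le cT/\lambda^{3/2}$, there is a $P>0$ such that every learner with $E[R(T)]\le B$ on all DTRs inducing $P$ has*
$$E[R(T)]\ge\frac{cWT}{\lambda^2B}$$
*on an unconfounded DTR inducing $P$.*

If $|\mathcal S_k|=|\mathcal X_k|$ for all $k$, then $W\le A=\sqrt N$. This gives the following.

**Corollary 2.** *If $|\mathcal S_k|=|\mathcal X_k|$ for all $k$, one learner has expected regret $O(\lambda^2\sqrt{|\mathcal S||\mathcal X|T})$ on every DTR and $O(\lambda^3\sqrt T)$ on every unconfounded DTR.*

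## 4 Conclusion

Observational data of unknown quality can remove the polynomial dependence of regret on the number of states. The learner pays only for the confounding that is present. When none is present, the price of remaining robust is governed by the audit dimension. We have not optimized constants or logarithmic factors, and they are too large for direct use in a trial. We do not claim that Theorem 1 is tight beyond the range of Theorem 2.

## Appendix I. Proofs

### Lemmas on Probes and Tests

Write $\mathrm{err}(\pi)=\sum_{z\in\pi}|f(z)-q(z)|$. We omit the argument $z$ when it is clear.

**Lemma 1.**

*(a) For every $\pi$,*
$$\sum_{z\in\pi}q_0\kappa\le1+\frac{\mathrm{gap}(\pi)}\varepsilon,\qquad \sum_{z\in\pi}q\kappa\le1+\frac{\mathrm{gap}(\pi)+\mathrm{err}(\pi)}\varepsilon.$$

*(b) For $z\in\pi$, $E[\Gamma\mid z\text{ live}]\le\lambda(1+\mathrm{gap}(\pi)/\varepsilon)$.*

*(c) Let $\pi'$ be a probe. Let $\pi^\circ$ follow $\pi'$ but turn permanently greedy instead of entering a node with $G>1$. Then $E\,\mathrm{gap}(\pi^\circ)\le3K\varepsilon$ and $E|V_{\pi'}-V_{\pi^\circ}|\le\varepsilon$.*

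*(d) If $f=q_0$, the regime that follows a probe at baseline state $u$ and is greedy elsewhere has expected gap at most $3K\varepsilon q_0(u)$.*

*Proof.* (a) By telescoping, $\mathrm{gap}(\pi)$ is the sum of $F(h)-F(h\pi(h))$ over the histories consistent with $\pi$. The $(q_0+f)$-mass of $\pi$ below $h$ is at most $w(h)$. Thus $\sum_{z\in\pi}(q_0+f)G\le\mathrm{gap}(\pi)$. Both claims follow, the second by using $q\le f+|f-q|$.

(b) Let $v$ be the last node shared by $z$ and $z'$. Then $P(z'\text{ live}\mid z\text{ live})\le p_{z'}/p_v$. If $v$ has level $k$, the trajectories below it have total $q_0$-mass $q_0(v)A_{k+1:K}$. Therefore
$$\sum_{z'\text{ below }v}q_0(z')\kappa(z')\frac{p_{z'}}{p_v}=q_0(v)\kappa(v)\le\sum_{z'\in\pi}q_0(z')\kappa(z'),$$
where the inequality holds because $\kappa$ is nondecreasing along paths. Sum over the $K+1$ choices of $v$ and use (a).

(c) Only live nodes with $G\le1$ contribute to $\mathrm{gap}(\pi^\circ)$. Such a node $v=hx$ of level $k$ contributes at most $p_vw(h)G(v)\le\varepsilon w(h)/A_{1:k}$ in expectation. By induction on $k$, the stage-$k$ histories with baseline state $u$ satisfy $\sum_hw(h)\le A_{1:k-1}w(u)$. So $u$ contributes at most $K\varepsilon w(u)$, and $\sum_uw(u)\le3$.

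For the second claim, generate a path by following the proposals. The two regimes act differently only if the coins succeed through its first node with $G>1$. Given the path, this has probability at most $\varepsilon$.

(d) Apply both arguments of (c) below $u$ in the nominal model, where $w(u)=2q_0(u)$. ∎

**Lemma 2.** *Let $g,g'\ge0$ and $x\ge1$. Suppose that $\sum g\kappa\le x$ and $\sum(\sqrt g-\sqrt{g'})^2/\kappa\le c^2\varepsilon^2$ over some set of trajectories. Then $\sum|g-g'|\le(2c+2c^2)\varepsilon x$ over that set.*

*Proof.* With $D=(\sqrt g-\sqrt{g'})^2$, we have $|g-g'|\le2\sqrt{gD}+D$. Apply Cauchy–Schwarz to the first term and $\kappa\le2/\varepsilon$ to the second. ∎

**Lemma 3.** *Suppose $\sigma\ge1$, $\rho_z\ge1/\sigma$ and $\sum_{\mathcal Z}\big(nq_0/(nq_0+\rho_z)\big)^2\le\sigma^2$. Let*
$$M=\sum_{\mathcal Z}\frac{n^2(q-q_0)^2}{nq_0+\rho_z}.$$
*With probability at least $1-e^{-\lambda/8}$, the pooled test accepts if $M\le10\sigma$ and rejects if $M\ge2000\sigma$. Moreover, for every $\rho>0$,*
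$$\frac{ne(z)-\rho}2\le\frac{n^2(q-q_0)^2}{nq_0+\rho}\le8ne(z)+\frac{2(ne(z))^2}\rho.\tag{2}$$

*Proof.* Put $a=nq_0+\rho_z$ and $b=n|q-q_0|$. The counts are independent Poisson variables, so (1) has mean $M$ and variance
$$\sum\frac{(nq)^2+2nqb^2}{a^2}\le2\sigma^2+2\sum\frac{b^2}{a^2}+2M+2\sum\frac{b^3}{a^2}\le2\sigma^2+4\sigma M+2\sigma^{1/2}M^{3/2}.$$
Here we used $nq\le nq_0+b$ and $a\ge1/\sigma$. In either case, Chebyshev's inequality puts (1) on the wrong side of $1000\sigma$ with probability at most $1/4$. Hoeffding's inequality handles the majority vote.

The upper bound in (2) follows from $b\le2n\sqrt{q_0e(z)}+ne(z)$. For the lower bound, if $b<\rho$ then $ne(z)\le b<\rho$. If $b\ge\rho$, then $nq_0+\rho\le2n(\sqrt q+\sqrt{q_0})^2$, so the middle term is at least $ne(z)/2$. ∎

The Poisson Chernoff bound gives $|\sqrt{N_z}-\sqrt{n_zq(z)}|\le\sqrt\lambda$ except with probability $2e^{-\lambda}$. Completed batches have $n_z\le T$, so on this event
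$$z\text{ flagged}\ \Rightarrow\ Te(z)\ge1,\qquad z\text{ unflagged}\ \Rightarrow\ n_ze(z)\le9\lambda.\tag{3}$$
By Azuma's inequality, the partial sums of $V_{\pi_t}-Y^t$ stay below $\sqrt{\lambda T}$ within an epoch, or within a run of Algorithm 2, except with probability $e^{-\lambda}$.

Each high-probability statement used in the upper bounds fails with conditional probability $O(e^{-\lambda/8})$. There are $(\lambda NT)^{O(1)}$ of them. They therefore all hold outside a *failure* event of probability at most $(2NT)^{-2}$, also conditionally on the start of any epoch. Failure adds at most one to the expected regret.

### Proof of Theorems 1 and 2

A completed repair batch has $m\le T$. This gives $d\le\theta\le\bar d\le T$. Note also that $\beta/\varepsilon=A\theta/\varepsilon^2$. An epoch has at most $\lambda$ rounds, and a round has expected length $O(\lambda^7\beta/\varepsilon)$. An epoch with $d\ge T$ lasts until the horizon. Put $c_*=1/400$, so that $2c_*+2c_*^2\le1/100$.

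**Lemma 4.** *An epoch with $d\ge d_T$ ends before the horizon with conditional probability at most $1/2$.*

*Proof.* Assume there is no failure. By (3), no regime contains more than $d$ flagged trajectories.

*Pooled tests.* The hypotheses of Lemma 3 hold, since $\rho_z\ge d/\theta$ and $\sum nq_0/\rho_z\le\bar d\,\Gamma\le\sigma^2$. Every tested trajectory has $ne(z)\le9\lambda\min\{1,Te(z)\}$. By (2),
$$M\le9\lambda d\,(8+18\lambda\theta/d)\le234\lambda^2\theta\le10\sigma.$$
So all pooled tests accept.

*Accuracy.* We claim that, on entering round $\varepsilon$,
$$\mathrm{err}(\pi)\le2\varepsilon+\Delta_\pi/2\quad\text{for all }\pi.\tag{4}$$
This holds at $\varepsilon=1$. Applying (4) to $\pi$, to $\pi^*$ and to the greedy regime gives
$$f^*\le V^*+2\varepsilon,\qquad \mathrm{gap}(\pi)\le4\varepsilon+\tfrac32\Delta_\pi,\qquad \Delta_\pi\le2\,\mathrm{gap}(\pi)+8\varepsilon.\tag{5}$$
The Poisson bound and (3) give $n_z(\sqrt{f'}-\sqrt q)^2\le9\lambda\min\{1,Te(z)\}$, where $n_z=m/(A\kappa)$. Hence
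$$\sum_{z\in\pi}(\sqrt{f'}-\sqrt q)^2/\kappa\le9\lambda dA/m\le c_*^2\varepsilon^2.$$
By Lemmas 1(a) and 2, the error of $f'$ on $\pi$ is at most
$$\frac{\varepsilon+\mathrm{gap}(\pi)+\mathrm{err}(\pi)}{100}\le\frac{7\varepsilon+2\Delta_\pi}{100}.$$
This proves (4) for the next round. It also gives $\sum_{z\in\pi}f'\le2$. So Step 4 never ends the epoch.

*Monitor.* By (5), $\bar V\le V^*$. By (5) and Lemma 1(c), a probe has expected regret $O(\lambda\varepsilon)$ per episode. Batch lengths are independent of the probes, and skipping a test only removes episodes. Thus $\sum_t\Delta_{\pi_t}$, over rounds entered without failure, has expectation $O(\lambda^9\beta)$. The monitored sum is at most $\sum_t\Delta_{\pi_t}+\sqrt{\lambda T}$. For large $C_3$, Markov's inequality shows that it crosses the threshold with probability at most $1/4$. ∎

The next lemma also applies when the guess $d$ is too small. Let $\varepsilon_0=8\sqrt{d_TA/T}$.

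**Lemma 5.** *Suppose a round has $\varepsilon\ge\varepsilon_0$ and $\mathrm{gap}(\pi^*)\le4\varepsilon$, and is completed without ending the epoch. Barring failure, $\sum|q-q_0|\le\varepsilon/2$ over the trajectories of $\pi^*$ that the repair step did not flag.*

*Proof.* By Cauchy–Schwarz, the trajectories with $Te(z)<1$ contribute at most $2\sqrt{d_T/T}\le\varepsilon/4$. Let $\mathcal B$ be the set of remaining ones, so that $|\mathcal B|\le d_T\le\bar d$. Condition on the repair step and suppose that $\sum_{\mathcal B}|q-q_0|\ge\varepsilon/4$. We show that the audit, if carried out in full, ends the epoch except with probability $O(e^{-\lambda/8})$.

*Size of the signal.* Define
$$\chi_z=\min\{e(z),\ \bar d\,\kappa(z)(q-q_0)^2\},\qquad\zeta=c_*^2\varepsilon^2/A.$$
Split $\mathcal B$ according to which term attains the minimum. One part has $\sum|q-q_0|\ge\varepsilon/8$.

- If it is the first part, Lemmas 1(a) and 2, with $g=q_0$ and $x=5$, give $\sum\chi_z/\kappa\ge c_*^2\varepsilon^2$.
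- If it is the second part, Cauchy–Schwarz gives $\sum\chi_z/\kappa\ge\varepsilon^2/64$.

In both cases $\sum_{\mathcal B}p_z\chi_z\ge\zeta$.

Terms with $\chi_z<\zeta/(2T)$ contribute at most $\zeta/2$. Group the others dyadically. This gives a number $t$ and a set $\mathcal B'\subseteq\mathcal B$ on which $t\le\chi_z<2t$, with
$$\mu:=\sum_{\mathcal B'}p_z\ge\frac{\zeta}{4\lambda t},\qquad \max_{\mathcal B'}p_z\le\frac{9\lambda}{mt}\le\frac{\mu}{8d}.\tag{6}$$
The second chain uses (3) and $m\ge288\lambda^2d/\zeta$.

For a random probe, let $X$ count the live members of $\mathcal B'$ if $\Gamma\le10\lambda$, and let $X=0$ otherwise. Lemma 1(b) and Markov's inequality give $EX\ge\mu/2$. One of two cases must hold.

*Case 1: $E[X;X\ge2d]\ge\mu/4$.* Some power of two $x\ge2d$ has $P(X\ge x)\ge\mu/(8\lambda x)$. Note that $tx\le\sum_{z\in\pi^*}e(z)\le2$. Let $n\ge1$ be the least power of two with $ntx\ge20000\sigma$. By (6) and the choice of $C_2$,
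$$8\lambda^2xn/\mu=O(\lambda^3\sigma/\zeta)\le m'.$$
Since $\mu\le8\lambda x$, this implies $n\le m'$, so the audit uses size $n$. It also implies that some probe of that size has $X\ge x$, except with probability $e^{-\lambda}$.

If this probe flags more than $d$ trajectories, the epoch ends. Otherwise its pooled test includes at least $x/2$ members of $\mathcal B'$. Split the denominator as $(nq_0+\theta/\bar d)+n/(\kappa\bar d)$. By (2), each such member contributes at least $(n\chi_z-\theta/\bar d)/4$ to $M$. Thus
$$M\ge(ntx/2-\theta)/4\ge2000\sigma.$$
The hypotheses of Lemma 3 hold as in Lemma 4, so the test rejects.

*Case 2: $E[X;X<2d]\ge\mu/4$.* Then $\mu\le8d$. Let $n$ be the least power of two exceeding $9\lambda/t$. By (6), $n=O(\lambda^2d/\zeta)\le m'$. By (3), a probe of size $n$ flags all its live members of $\mathcal B'$.

Consider these probes in order. Let $Z$ count the members that are live for the first time, capped at $2d$. While at most $d$ members have appeared, (6) gives
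$$E[Z\mid\text{past}]\ge\frac\mu4-d\cdot\frac{\mu}{8d}=\frac\mu8.$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, we get $E[e^{-Z/(2d)}\mid\text{past}]\le e^{-\mu/(32d)}$. The probability that at most $d$ members appear in total is therefore at most
$$\exp\Big(\frac12-\frac{m'\mu}{32dn}\Big)\le e^{-\lambda}.$$
Otherwise $\pi^*$ contains more than $d$ flagged trajectories, and the epoch ends. ∎

*Proof of Theorem 1.* Fix any epoch and assume there is no failure. We claim that on entering a round with $\varepsilon=1$ or $\varepsilon\ge\varepsilon_0/2$, either $\bar V\ge V^*$ or $\mathrm{err}(\pi^*)\le2\varepsilon$.

The claim holds at $\varepsilon=1$, and the first alternative persists once it holds. So suppose that $\varepsilon\ge\varepsilon_0$, that $\mathrm{err}(\pi^*)\le2\varepsilon$, and that $\bar V<V^*$ after Step 1. Then $f^*<V^*+2\varepsilon$, so $\mathrm{gap}(\pi^*)\le4\varepsilon$.

If the next round is entered, at most $d$ trajectories of $\pi^*$ were repaired. On them,
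$$\sum(\sqrt{f'}-\sqrt q)^2/\kappa\le\lambda dA/m\le c_*^2\varepsilon^2.$$
By Lemmas 1(a) and 2, their total error is at most $7\varepsilon/100$. By Lemma 5, the other trajectories contribute at most $\varepsilon/2$. The new error is at most $\varepsilon$, which proves the claim.

Either alternative gives $\bar V\ge V^*-4\varepsilon$ after Step 1. Since $\bar V$ never decreases, $V^*-\bar V\le4\max\{\varepsilon,\varepsilon_0\}$ in every round.

Now write $V^*-Y^t=(\bar V-Y^t)+(V^*-\bar V)$. The monitor bounds the sum of the first terms over an epoch by $C_3\lambda^9\beta+2$. The bound on round lengths shows that the terms $4\varepsilon$ have expected sum $O(\lambda^8\beta)$. Therefore
$$E[R(T)]\le1+4\varepsilon_0T+\sum_dP(\text{epoch }d\text{ starts})\cdot O(\lambda^9\sqrt{dAT}).$$
By Lemma 4, the probabilities halve at each step once $d\ge d_T$, while $\sqrt d$ grows by a factor $\sqrt2$. The total is $O(\lambda^9\sqrt{(1+d_T)AT})$. ∎

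**Lemma 6.** *Under $P$, let the treatments be uniform and independent of the states, and let the outcome mean be $m_0(\bar s_K,\bar x_K)\in[\frac14,\frac34]$. If $|m_1-m_0|\le\frac18$, some DTR induces $P$, has the same state law under every intervention, and has interventional outcome mean $m_1$.*

*Proof.* Let $U$ contain the states, the natural treatments $\bar X^{\rm nat}_K$ and an independent uniform variable. Use the last of these to draw $Y$ with mean
$$m_0+\frac{|\mathcal X_K|}{|\mathcal X_K|-1}(m_1-m_0)\,I_{\{x_K\ne X_K^{\rm nat}\}}\in[0,1].$$
The indicator vanishes in observational data. Under intervention, the mean averages to $m_1$. ∎

*Proof of Theorem 2.* Choose a positive state law in which $d$ state sequences with distinct baseline states each have probability $p\in[\frac1{2d},\frac1d]$. Let $m_0=\frac12$. For each of these sequences, independently pick a uniform treatment sequence and raise its mean by $\delta=\frac1{16}\sqrt{dA/T}$. Lemma 6 applies, and $d_T\le2d$.

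We use the following bound from [5, Lemma A.1 and the proof of Thm. A.2]. Suppose a uniformly chosen arm out of $A$ has Bernoulli mean $\frac12+\delta$, and the others have mean $\frac12$. In $n$ rounds, any learner pulls that arm at most
$$\frac nA+\frac n2\sqrt{-\frac nA\log(1-4\delta^2)}\le\frac n2+\delta n^{3/2}\sqrt{2/A}$$
times in expectation.

Apply this to each chosen sequence, conditionally on all states and on the other raised means. Its number of visits $n$ is Binomial$(T,p)$ with $Tp\ge1$, so $En^{3/2}\le2(Tp)^{3/2}$. The average regret is at least
$$\delta dTp\Big(\frac12-2\delta\sqrt{2Tp/A}\Big)\ge0.15\,\delta T\ge\frac{\sqrt{dAT}}{120}.\qquad∎$$

### Proof of Theorems 3 and 4

**Lemma 7.** *A full round of Algorithm 2 has expected length $O(\lambda^4N/\varepsilon^2)$. The sum of $\mathrm{gap}(\pi_t)$ over its episodes has expectation $O(\lambda^5W/\varepsilon)$. If $V^*-f^*\ge\varepsilon$, then, barring failure, the round is not completed without a rejection.*

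*Proof.* One repetition at index $i$ has expected length $O(\lambda|\mathcal S_1|/t_i)$. By Lemma 1(d), its expected total gap is $O(\lambda^2\varepsilon/t_i)$. There are $2\lambda t_i/\zeta$ repetitions at each of at most $\lambda$ indices. With $|\mathcal S_1|W\le N$, this gives the first two claims.

Suppose $V^*-f^*\ge\varepsilon$. Then $\sum_{z\in\pi^*}|q-q_0|\ge\varepsilon+\mathrm{gap}(\pi^*)$. Lemmas 1(a) and 2, with $c^2=1/8$, imply
$$\sum_{z\in\pi^*}e(z)/\kappa(z)\ge\varepsilon^2/8.\tag{7}$$

Let $L=\max_{1\le k\le j}A_{1:k}S_{k+1:j}$. Call a node *proposed* if all treatments leading to it are proposed. Take a nonempty set $\mathcal B$ of level-$j$ nodes of $\pi^*$ with the same baseline state, and let $X$ count its proposed members. Two members that agree on exactly their first $k$ states are both proposed with probability $A_{1:k}/A_{1:j}^2$. Thus
$$EX=\frac{|\mathcal B|}{A_{1:j}},\qquad EX^2\le\frac{|\mathcal B|KL}{A_{1:j}^2},\qquad P(X>0)\ge\frac{(EX)^2}{EX^2}\ge\frac{|\mathcal B|}{KL}.$$
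Integrating over level sets gives, for any weights $\alpha_v\ge0$ on such nodes,
$$E\max_{v\text{ proposed}}\alpha_v\ge\frac{\sum_v\alpha_v}{KL}.\tag{8}$$

Condition on the coins. Let $\alpha_v$ be the sum of $e(z)$ over those $z\in\pi^*$ below $v$ whose coins all succeed. Let $H_v$ be the sum of $e(z)$ over the live $z$ below $v$. Given also the proposals up to stage $j$, a proposed $v$ has $EH_v\ge\alpha_v/A_{j+1:K}$.

Put $Z=\max_vH_v/(\sigma r(u))$, where the maximum is over level-$j$ nodes below the sampled state $u$. The coins of $z$ all succeed with probability $1/\kappa(z)$. Jensen's inequality, (8) and (7) give
$$EZ\ge\frac{\varepsilon^2/8}{2\sigma KLA_{j+1:K}}=\frac{\varepsilon^2}{16\sqrt2\,KW}\ge\zeta.$$

Since $Z\le2|\mathcal S_1|$, we have $Z\le\zeta/2+\sum_it_iI_{\{Z\ge t_i\}}$. Hence $\sum_i\lambda2^iP(Z\ge t_i)\ge\lambda$. Except with probability $e^{-\lambda}$, some repetition at some index $i$ has $Z\ge t_i$. One of its nodes then has $nH_v\ge4001\sigma$. Its test covers at most $\sigma^2$ trajectories, so Lemma 3 applies, and (2) gives $M\ge(nH_v-\sigma)/2\ge2000\sigma$. ∎

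*Proof of Theorem 3.* By [21, Thm. 1], with probability at least $1-\delta$, UC-DTR has regret at most
$$12K\sqrt{Nt\log(2KNt/\delta)}+4K\sqrt{t\log(2t/\delta)}$$
at every time $t>1$. With $\delta=1/(2T)$, its expected regret after a switch is at most $B/2$.

If $d_T<1$, every regime has $\sum_{z\in\pi}e(z)\le d_T/T$. Total variation is bounded by the square root of this sum, so
$$|V_\pi-f(\pi)|\le\sqrt{d_T/T}.\tag{9}$$
This settles the case $B>T$. Assume $B\le T$, and let $\tau\le T$ be the number of episodes before a switch.

*Arbitrary DTRs.* Let $\eta=V^*-f^*$. The monitor bounds the regret before a switch by $\eta\tau+B/4+1$. If $\eta<\varepsilon_*$, then $\eta\tau\le B/8$.

Otherwise take the round with $\varepsilon\le\eta<2\varepsilon$. Lemma 7 gives $E\tau=O(\lambda^4N/\varepsilon^2)$. Since $\varepsilon\ge\varepsilon_*>B/(16T)$, we get $\eta E\tau=O(\lambda^4NT/B)\le B/8$ for large $C$. In both cases the total is at most $7B/8+1\le B$.

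*DTRs with $d_T<1$.* By (2), every completed test has $M\le8+2\sigma\le10\sigma$ and accepts, barring failure. Let $X=\sum_{t\le\tau}\mathrm{gap}(\pi_t)$. Lemma 7 gives $EX=O(\lambda^5WT/B)$.

By (9), the monitored sum is at most $X+\sqrt T+\sqrt{\lambda T}\le X+B/8$, barring failure. A switch therefore has probability at most $8EX/B+1/T$. Using (9) again,
$$E[R(T)]\le EX+2\sqrt{d_TT}+\frac B2\Big(\frac{8EX}B+\frac1T\Big)\le5EX+2\sqrt{d_TT}+1.\qquad∎$$

For the lower bound, choose $k\in\{1,\dots,K\}$ maximizing $A_{1:k}/S_{1:k}$. For $j\ge k$, the inner maximum in Definition 2 equals $\Phi(k,j)$. For $j<k$, it is at least $\Phi(j,j)\ge\Phi(k,k)$. Hence
$$W=A_{1:k}\,b,\qquad b=\min_{k\le j\le K}S_{k+1:j}A_{j+1:K}\sqrt{S_{j+1:K}}\ge1.$$

Fix a level-$k$ node $v_0$. In the *null model*, the states below $v_0$ are independent and uniform, and all outcome means below it equal $\frac12$. In the *planted model*, draw a uniform regime continuing from $v_0$. Give each of its leaves (level-$K$ nodes) mean $\frac12\pm\delta$, with independent fair signs. The two models agree elsewhere.

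**Lemma 8.** *Let $c_0=1/2000$, $\delta^2\le c_0/\lambda^3$ and $n\le\min\{T,c_0b/(\lambda^2\delta^2)\}$. Consider any adaptive experiment of at most $T$ episodes that visits $v_0$ at most $n$ times. Its laws under the null model and under the planted mixture are within total variation $1/10$.*

*Proof.* We work under the null model.

*The likelihood ratio.* For a leaf $\ell$ with observed signs $\xi=2Y-1$, put
$$\Lambda_\ell=\tfrac12\prod(1+2\delta\xi)+\tfrac12\prod(1-2\delta\xi).$$
For a node $v$ of level $j<K$, put $\Lambda_v=\prod_s\big(|\mathcal X_{j+1}|^{-1}\sum_x\Lambda_{vsx}\big)$. The likelihood ratio of the mixture is $\Lambda_{v_0}$.

A new observation $\xi$ at $\ell$ multiplies $\Lambda_\ell$ by $1+2\delta t_\ell\xi$. Here $t_\ell=\tanh(\operatorname{artanh}(2\delta)\sum\xi')$, and the sum is over earlier observations at $\ell$. For an ancestor $v$ of level $j$, the multiplier is $1+\alpha\xi$, where
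$$\alpha=2\delta t_\ell\prod_{i=j+1}^K\frac{\Lambda_{h_ix_i}}{\sum_x\Lambda_{h_ix}}\tag{10}$$
and the product runs along the path to $\ell$.

*Collisions.* Draw the $n$ state sequences below $v_0$ in advance. Let $c_i$ count the earlier visits with the same state sequence as visit $i$. By Hoeffding's inequality and a union bound, every sum of the first $r\le n$ signs at every leaf has magnitude at most $\sqrt{2r\lambda}$. So $t_\ell^2\le18\delta^2\lambda c_i$ at visit $i$.

For adapted variables $X_i\in[0,H]$, the exponential moment bound gives
$$\sum X_i\le2\sum E[X_i\mid\text{past}]+H\lambda$$
except with probability $e^{-\lambda}$. Applied to indicators, it shows that each state prefix ending at stage $j$ occurs at most $2n/S_{k+1:j}+\lambda$ times.

Next fix such a prefix. Apply the bound to $c_i$ times the indicator of that prefix, stopping if any count exceeds its bound. These variables are at most $2n/S_{k+1:K}+\lambda$. Their conditional means are at most $(2n/S_{k+1:j}+\lambda)/S_{k+1:K}$. Thus the visits with that prefix satisfy
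$$\sum c_i\le\Big(\frac{2n}{\sqrt{S_{k+1:j}S_{k+1:K}}}+\lambda\Big)^2.$$

*Stability.* Consider the first time at which some node has $|\log\Lambda_v|>1/(20K)$. At every step up to and including that time, the product in (10) is at most $2/A_{j+1:K}$. For every node, the predictable coefficients then satisfy
$$\sum\alpha^2\le\frac{288\delta^4\lambda}{A_{j+1:K}^2}\sum c_i\le288\lambda\Big(\frac{2n\delta^2}b+\lambda\delta^2\Big)^2\le\frac{2592c_0^2}{\lambda^3}=:Q.$$

By the maximal form of Azuma's inequality, except with probability $2e^{-\lambda}$, we have $|\sum\alpha\xi|\le\sqrt{2Q\lambda}$ whenever $\sum\alpha^2\le Q$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le\frac12$, this gives
$$|\log\Lambda_v|\le72c_0/\lambda+Q<1/(20K).$$
So no such first time exists outside the exceptional events. Their total probability is $O(NTe^{-\lambda})\le1/20$. The total variation is therefore $E(1-\Lambda_{v_0})_+\le1/10$. ∎

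*Proof of Theorem 4.* Let $\delta=41B/T$ and $n=\lfloor c_0b/(\lambda^2\delta^2)\rfloor$. For small $c$, the range of $B$ ensures that $\delta^2\le c_0/\lambda^3$ and $1\le n\le T/80$.

Define $P>0$ as in Lemma 6. The first $k$ states equal $(1,\dots,1)$ with probability at least $\frac12$, and later states are independent and uniform. The outcome mean is
$$m_0=\tfrac12+\tfrac\delta8I_{\{x_1=1\}}.$$
Let $B_0$ be the learner's expected regret in the unconfounded model. Suppose for contradiction that $B_0<\delta A_{1:k}n/160$.

At least $A_{1:k}/2$ level-$k$ nodes have states $(1,\dots,1)$ and $x_1\ne1$. Each visit to one of them costs $\delta/8$. So one of them, $v_0$, has fewer than $n/10$ expected visits. Plant a random regime below $v_0$. By Lemma 6, every resulting model is realized by a DTR inducing $P$.

Let $\tau$ be the episode of the $n$th visit to $v_0$, or $T$ if there is none. The event $\tau=T$ has probability at least $0.9$ under the null model. By Lemma 8, it has probability at least $0.8$ under the mixture. Let $\mathcal E$ be the event that at least half of the planted signs are positive. It has probability at least $\frac12$, so $P(\mathcal E,\tau=T)\ge0.3$.

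On $\mathcal E$, consider the regime that heads for $v_0$ and follows the planted regime, changing the last treatment at negative leaves. It shows that $V^*\ge\frac12+\frac\delta4$. Outcome means are at most $\frac12+\frac\delta8$ outside $v_0$ and at most $\frac12+\delta$ below it. Episodes after $\tau$ have nonnegative expected regret. Every planted model in $\mathcal E$ therefore satisfies
$$B\ge\frac\delta8E\tau-\delta n.$$
Multiplying by $I_{\mathcal E}$ and averaging over the planted models gives
$$B\ge\frac{0.3\,\delta T}8-\frac{\delta T}{80}=\frac{\delta T}{40}>B,$$
a contradiction. Hence $B_0\ge\delta A_{1:k}n/160\ge cWT/(\lambda^2B)$. ∎
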